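\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title[Smallest bias under Wasserstein bounds for the OU drift]{The smallest bias compatible with Wasserstein bounds in the CLT for drift estimators of Ornstein--Uhlenbeck processes observed at high frequency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Ornstein--Uhlenbeck process started at zero is observed $n$ times with step $\Delta$, where $\Delta\to0$ and $T=n\Delta\to\infty$. The approximate minimum contrast and maximum likelihood estimators of its drift satisfy Wasserstein bounds in the central limit theorem, but both are biased. We determine how far the bias can be reduced while these bounds are kept. For known volatility we construct an estimator that is exactly unbiased for every $n\geq13$ and has Wasserstein rate $T^{-1/2}+\Delta^2$. For unknown volatility, and hence for scale invariant estimators such as the approximate maximum likelihood estimator, zero bias is impossible. An estimator whose first absolute moment is bounded uniformly in the volatility has worst-case bias at least $\exp(-Cn/\Delta)$ on each compact interval of drifts. The order of this exponent is exact: we construct a scale invariant estimator with bias at most $\exp(-cn/\Delta)$ and Wasserstein rate $T^{-1/2}+\Delta$.
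\end{abstract}

\maketitle

\section{Introduction}

Consider the Ornstein--Uhlenbeck (OU) process
\begin{equation}\label{OU}
X_0=0,\qquad dX_t=-\theta X_t\,dt+\sigma\,dW_t,
\end{equation}
with drift $\theta>0$, volatility $\sigma>0$ and a Brownian motion $W$. The data are $x_i:=X_{i\Delta}$, $1\leq i\leq n$. We put $x_0=0$ and $T=n\Delta$. For $\sigma=1$, Es-Sebaiy, Alazemi and Al-Foraih \cite{EAA} studied the approximate minimum contrast estimator (AMCE) and the approximate maximum likelihood estimator (AMLE),
\[
\widetilde\theta_n=\frac{n}{2\sum_{i=1}^n x_i^2},\qquad
\widehat\theta_n=-\frac{\sum_{i=1}^n x_{i-1}(x_i-x_{i-1})}{\Delta\sum_{i=1}^n x_{i-1}^2}.
\]
Let $d_W(Y,Y')$ be the supremum of $|Ef(Y)-Ef(Y')|$ over $1$-Lipschitz functions $f$, and let $\mathcal N$ be standard normal. Their main results are
\begin{align}
d_W\Big(\sqrt{\tfrac{T}{2\theta}}\,(\widetilde\theta_n-\theta),\mathcal N\Big)&\leq C\Big(\frac1{\sqrt T}+\Delta^2\Big),\label{old1}\\
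d_W\Big(\sqrt{\tfrac{T}{2\theta}}\,(\widehat\theta_n-\theta),\mathcal N\Big)&\leq C\Big(\frac1{\sqrt T}+\sqrt{n\Delta^3}\Big).\label{old2}
\end{align}

The introduction of \cite{EAA} also describes both estimators as unbiased. Neither is. By Jensen's inequality,
\[
E\widetilde\theta_n-\theta\geq\frac{\theta}{n}\sum_{i=1}^n e^{-2\theta i\Delta}\sim\frac1{2T}.
\]
The term $\sqrt{n\Delta^3}$ in \eqref{old2} comes from the systematic error $(1-e^{-\theta\Delta})/\Delta-\theta\sim-\theta^2\Delta/2$ of the AMLE, and Theorem~\ref{thm:lower} below shows that no estimator of its kind is unbiased. This raises the question studied here: \emph{how small can the bias be for an estimator that obeys \eqref{old1} or \eqref{old2}?}

The two cases have different answers. The AMCE uses the value of $\sigma$. The AMLE is \emph{scale invariant}: it does not change when the data are multiplied by a positive constant, so its law does not depend on $\sigma$.

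The closest earlier results are the following.
\begin{itemize}
\item The bound \eqref{old1} improved on \cite{DEKN}. Kolmogorov versions of \eqref{old1} and \eqref{old2} are given in \cite{EA}, and more general Gaussian processes are treated in \cite{EC}. A Wasserstein bound of order $T^{-1/2}$ controls the bias only up to $O(1/T)$.
\item The study of bias in autoregression goes back to Hurwicz \cite{Hur}. For the mean reversion parameter, expansions of the bias and jackknife or bootstrap corrections of its leading terms are found in \cite{PY,TC,Yu}.
\item Andrews \cite{And} constructed exactly \emph{median}-unbiased estimators. Exactly mean-unbiased estimators are known for sequential plans, whose observation window is random and unbounded. See \cite[Chapter 17]{LS} for the drift under continuous observation and \cite{BK} for the autoregressive coefficient.
\end{itemize}
For a fixed number of observations we know of no exactly mean-unbiased estimator of $\theta$, and of no quantitative lower bound on the bias that covers all estimators.

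We prove three results. In the Wasserstein bounds, $\theta$ lies in a fixed compact interval $I\subset(0,\infty)$, $T$ is large and $\Delta$ is small. No relation between $T$ and $\Delta$ is required.

First, let $\sigma=1$. For $n\geq13$ there is an estimator $\theta_n^*$ which, like the AMCE, does not use $\Delta$, and which satisfies
\begin{equation}\label{new1}
E\theta_n^*=\theta\ \text{ for all }\theta,\Delta>0,\qquad
d_W\Big(\sqrt{\tfrac{T}{2\theta}}\,(\theta^*_n-\theta),\mathcal N\Big)\leq C\Big(\frac1{\sqrt T}+\Delta^2\Big);
\end{equation}
see Theorem~\ref{thm:unbiased}.

Second, let $\sigma$ be unknown. If $g$ is any estimator with $\sup_{\sigma>0}E_{\theta',\sigma}|g|\leq K$ at a single point $\theta'$, then for small $\Delta$
\begin{equation}\label{new2}
\sup_{\theta\in I,\ \sigma>0}|E_{\theta,\sigma}g-\theta|\geq\exp\Big(-C\,\frac{n+\log(K+2)}{\Delta}\Big);
\end{equation}
see Theorem~\ref{thm:lower}. The interval may be replaced by any compact set of positive measure, which gives a lower bound at almost every $\theta$ (Corollary~\ref{cor:ae}).

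Third, there is a scale invariant estimator $\theta_n^\sharp$ such that, for $\theta\in I$, large $T$ and small $\Delta$,
\begin{equation}\label{new3}
|E\theta_n^\sharp-\theta|\leq e^{-cn/\Delta},\qquad
d_W\Big(\sqrt{\tfrac{T}{2\theta}}\,(\theta^\sharp_n-\theta),\mathcal N\Big)\leq C\Big(\frac1{\sqrt T}+\Delta\Big);
\end{equation}
see Theorem~\ref{thm:upper}. Thus, among scale invariant estimators that obey \eqref{old2}, the smallest worst-case bias has logarithm of exact order $-n/\Delta=-n^2/T$ (Corollary~\ref{cor:exact}).

\begin{remark}
The obstruction behind \eqref{new2} is the singularity of $\theta=-\Delta^{-1}\log a$ at $a=0$, where $a$ is the autoregressive coefficient. One might therefore expect a smallest bias of order $e^{-cn}$, the chance that the data suggest $a\leq0$. By \eqref{new3}, the true value is far smaller. We do not determine the constant in the exponent, and $\theta_n^\sharp$ is meant to prove sharpness rather than for practical use. We make no claim about the variance of $\theta_n^\sharp$. For $\theta_n^*$ we prove only that the variance is finite when $n\geq21$.
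\end{remark}

Several of our tools are classical. Conditioning on alternate observations is due to Ogawara \cite{Oga}. Laplace inversion is an old method for finding unbiased estimators \cite{WMI}. The lower bound uses the two-constants argument of potential theory \cite{Ran}, and the damping factor in $\theta_n^\sharp$ is modelled on Carleman's formulas \cite{Aiz}. A qualitative result on the cost of reducing bias when no unbiased estimator exists is in \cite{DS}. No estimate from \cite{EAA} is used in the proofs.

Section 2 collects formulas for the likelihood. Section 3 treats known volatility, and Section 4 treats unknown volatility.

\section{Preliminaries}

An estimator is a real Borel function of $x=(x_1,\dots,x_n)$, which may depend on $n$ and $\Delta$. We write
\[
y=x_n,\qquad P=\frac14\sum_{i=1}^n(x_i+x_{i-1})^2,\qquad Q=\frac14\sum_{i=1}^n(x_i-x_{i-1})^2 .
\]

\noindent$\bullet$ \textbf{The likelihood.} Put $\lambda=\theta/\sigma^2$, $w=\tanh(\theta\Delta/2)$, $p=\lambda w$ and $q=\lambda/w$. As $(\theta,\sigma)$ varies, $(p,q)$ ranges over $0<p<q$. We regard
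\begin{equation}\label{notation}
\lambda=\sqrt p\sqrt q,\quad w=\frac{\sqrt p}{\sqrt q},\quad a=\frac{1-w}{1+w},\quad S=\frac{\sqrt p+\sqrt q}{2},\quad V=\frac{2\lambda}{1-a^{2n}}
\end{equation}
as functions of $(p,q)$. Then $a=e^{-\theta\Delta}$ and $x_i=ax_{i-1}+\xi_i/(\sqrt2S)$, with independent standard normal $\xi_i$. Also $\Var y=1/V$. Since $\sqrt2\,\xi_i=\sqrt p\,(x_i+x_{i-1})+\sqrt q\,(x_i-x_{i-1})$,
\begin{equation}\label{energy}
\tfrac12\sum_i\xi_i^2=pP+qQ+\tfrac12\lambda y^2 .
\end{equation}
Hence $x$ has the density
\begin{equation}\label{density}
\pi^{-n/2}S^n\exp\big(-pP-qQ-\tfrac12\lambda y^2\big).
\end{equation}

\noindent$\bullet$ \textbf{A Laplace transform.} Integrating \eqref{density} in $x_1,\dots,x_{n-1}$ gives the density of $y$. Therefore
\begin{equation}\label{Z}
Z:=\int_{\R^{n-1}}e^{-pP-qQ}\,dx_1\cdots dx_{n-1}=\pi^{n/2}S^{-n}J,\qquad J:=\sqrt{\frac V{2\pi}}\;e^{-(V-\lambda)y^2/2}.
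\end{equation}
With principal square roots, \eqref{notation} and \eqref{Z} extend holomorphically to $\re p>0$, $\re q>0$, where $|a|<1$. On this domain
\begin{equation}\label{crude}
|J|\leq|V|^{1/2},\qquad 2|S|^2\leq|p|+|q|\leq8(\re S)^2,\qquad |1-a^{2n}|\geq\frac{\sqrt{\re p\,\re q}}{|S|^2}.
\end{equation}
The first bound holds because $|Z(p,q,y)|\leq Z(\re p,\re q,y)$ is bounded in $y$, which forces $\re(V-\lambda)\geq0$. The second uses $|p|\leq2(\re\sqrt p)^2$. The third follows from $1-|a|^2=\re\sqrt{p\bar q}/|S|^2$ and $2(\re\sqrt{p\bar q})^2=|pq|+\re(p\bar q)\geq2\re p\,\re q$.

For fixed real parts, \eqref{crude} gives $|V|\leq C|S|^4$ and $|Z|\leq C|S|^{2-n}$. So $Z$ is integrable in $(\im p,\im q)$ when $n\geq7$. By Laplace inversion, the image of Lebesgue measure under $x\mapsto(P,Q,y)$ then has a continuous density $m(P,Q,y)$.

\medskip
\noindent$\bullet$ \textbf{Symbols.} Let $\Xi$ be a function of $(P,Q,y)$ that is integrable for all $(\theta,\sigma)$. Its \emph{symbol} $M_\Xi(p,q,y)$ is defined for almost every $y$ by
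\[
\iint\Xi\,m\,e^{-pP-qQ}\,dP\,dQ=M_\Xi\,Z,\qquad \re p>0,\ \re q>0 .
\]
It is the holomorphic extension in $(p,q)$ of $E[\Xi\mid y]$. Put $\ell=-n\log S$ and
\[
\overline P=-\partial_p\ell=\frac{n}{2\lambda(1+w)},\qquad \overline Q=-\partial_q\ell=w\overline P .
\]
Then $\overline P+\overline Q=n/(2\lambda)$, and \eqref{Z} gives
\begin{equation}\label{MP}
M_P=\overline P-\partial_p\log J,\qquad M_Q=\overline Q-\partial_q\log J .
\end{equation}

\noindent$\bullet$ \textbf{Normal approximation in the second chaos.} Let $G=\sum_i\mu_i(\xi_i^2-1)$ have variance $v$. The Malliavin--Stein bound \cite[Theorem 3.1]{NP} reads $d_W(G,\mathcal N)\leq\|1-2\sum_i\mu_i^2\xi_i^2\|_{L^2}$. It follows that
\begin{equation}\label{stein}
d_W(G,\mathcal N)\leq|v-1|+2\sqrt v\,\max_i|\mu_i| .
\end{equation}

Below, $I\subset(0,\infty)$ is a fixed compact interval of positive length. Unless stated otherwise, the positive constants $c,C,T_0,\Delta_0$ depend only on $I$, and $c,C$ may vary between occurrences. We take $T_0\geq1$ large and $\Delta_0\leq1$ small, and we set $N:=n/10^4$.

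\section{An unbiased counterpart of the minimum contrast estimator}

We begin with an unbiased but inaccurate estimator in closed form. Let $k=\lfloor(n-1)/2\rfloor$, and regress $x_{2j}$ on $e_j=x_{2j-1}+x_{2j+1}$ for $1\leq j\leq k$:
\[
D=\sum_je_j^2,\qquad\widehat\gamma=\frac1D\sum_je_jx_{2j},\qquad R=\sum_j(x_{2j}-\widehat\gamma e_j)^2 .
\]
Define
\begin{equation}\label{check}
\check\theta_n=\frac{k-3}{R}\Big[\frac12+x_1^2\Big(\frac1D-\frac{(k-5)\widehat\gamma^{\,2}}{R}\Big)\Big].
\end{equation}

\begin{lemma}\label{lem:check}
For all $\theta,\sigma,\Delta>0$, the statistic $\check\theta_n$ is integrable if $n\geq13$ and square integrable if $n\geq21$. For $n\geq13$,
\begin{equation}\label{Gamma}
E[\check\theta_n\mid y]=\Gamma:=\lambda+a^{2n}V(1-Vy^2),\qquad E\check\theta_n=\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Condition on all coordinates other than $x_2,x_4,\dots,x_{2k}$. These include $x_1$ and $y$. By \eqref{density}, the $x_{2j}$ are then independent and normal, with variance $\tau=1/(p+q)$ and means $\gamma e_j$, where $\gamma=\tau(q-p)/2$. So $\widehat\gamma$ is normal with mean $\gamma$ and variance $\tau/D$, and it is independent of $R\sim\tau\chi^2_{k-1}$.

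The vector $(e_j)$ is a nondegenerate Gaussian vector, so $ED^{-r}<\infty$ for $r<k/2$. Hence $E|\check\theta_n|^r<\infty$ whenever $4r<k-1$, which gives both integrability statements. The conditional means of $(k-3)/R$ and $(k-3)(k-5)/R^2$ are $1/\tau$ and $1/\tau^2$. The conditional mean of $\check\theta_n$ is therefore
\[
\frac1{2\tau}-\frac{\gamma^2}{\tau^2}x_1^2=\frac{p+q}2-\Big(\frac{q-p}2\Big)^2x_1^2 .
\]
Now $E[x_1^2\mid y]=Ex_1^2+\Cov(x_1,y)^2V(Vy^2-1)$, and
\[
\tfrac{q-p}2\,Ex_1^2=a,\qquad \tfrac{q-p}2\Cov(x_1,y)=a^n,\qquad \tfrac{p+q}2-\tfrac{q-p}2\,a=\lambda .
\]
This proves the first formula in \eqref{Gamma}. The second follows from $Ey^2=1/V$.
\end{proof}

Let $A(P,Q,y)$ be the density of the image of the signed measure $\check\theta_n\,dx$ under $x\mapsto(P,Q,y)$. Our estimator is the Rao--Blackwell improvement of $\check\theta_n$,
\begin{equation}\label{star}
\theta_n^*:=\frac{A}{m}(P,Q,y)=E[\check\theta_n\mid P,Q,y].
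\end{equation}
It depends on none of $\theta,\sigma,\Delta$, and its symbol is $\Gamma$. We shall compare it in $L^1$ with a linear function of $(P,Q)$ by comparing symbols. This avoids any lower bound on $m$.

In the next three lemmas $\sigma=1$, $\theta\in I$, $T\geq T_0$ and $\Delta\leq\Delta_0$. The subscript $0$ marks values at the true parameter. Thus
\[
\lambda_0=\theta,\qquad p_0\asymp w_0\asymp\Delta,\qquad q_0\asymp1/\Delta,\qquad\overline P_0\asymp n .
\]
We work on the four planes
\[
p=p_1(1+i\alpha),\quad q=q_1(1+i\beta),\qquad p_1=p_0(1\pm T^{-1/2}),\quad q_1=q_0(1\pm n^{-1/2}),
\]
where $(\alpha,\beta)\in\R^2$. The subscript $1$ marks values at $(p_1,q_1)$. On each plane, let $\Omega_1$ be the set where $|\im p|\leq q_1/20$ and $|\im q|\leq q_1/20$, and let $\Omega_2$ be its complement. Put
\[
\Lambda=\frac{\re S}{S_1},\qquad\delta=\frac1T+\alpha^2+\beta^2,\qquad h(\alpha)=\min(\alpha^2,|\alpha|^{1/2}).
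\]
We write $O_*(\varepsilon)$ for a quantity bounded by $C\varepsilon(1+|\alpha|)(1+y^2)$.

\begin{lemma}\label{lem:planes}
\emph{(a)} On $\Omega_1$ we have $|w|\leq1/3$, $c\leq|\lambda|\leq C(1+|\alpha|)^{1/2}$, and
\begin{gather*}
|\lambda-\theta|+|w/w_0-1|+|\overline P/\overline P_0-1|\leq C\sqrt\delta,\qquad \Lambda^{-n}\leq e^{-cTh(\alpha)-cn\beta^2},\\
|J|\leq C(1+|\alpha|),\quad\Gamma=\lambda+O_*(1/T),\quad M_P=\overline P+O_*(1/\Delta),\quad M_Q=\overline Q+O_*(\Delta).
\end{gather*}
\emph{(b)} On $\Omega_2$ we have $\Lambda^n\geq e^{3N}$ and
\[
1+|\alpha|+|\beta|+|J|+\frac{|\Gamma|+|M_P|+|M_Q|}{1+y^2}\leq C(n\Lambda)^C .
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{Lambda}
\Lambda=\frac{w_1\re\sqrt{1+i\alpha}+\re\sqrt{1+i\beta}}{1+w_1}\geq1+c\Delta h(\alpha)+c\,h(\beta).
\end{equation}

(a) On $\Omega_1$ both $\Delta h(\alpha)$ and $\beta$ are bounded, so \eqref{Lambda} gives the bound on $\Lambda^{-n}$. Moreover $|q|\asymp q_0$ and $p_0/2\leq|p|\leq q_1/10$. Hence $c\Delta\leq|w|\leq1/3$, and $|\lambda|$ is as stated. Next, $|p/p_0-1|+|q/q_0-1|\leq C\sqrt\delta$, and $|\sqrt z-1|\leq|z-1|$ for the principal root. This bounds $\lambda-\theta$ and $w/w_0-1$, and then also $\overline P/\overline P_0-1$.

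Since $|\arg w|\leq\pi/3$, we have $|a|^2=1-4\re w/|1+w|^2\leq1-|w|/2$. Therefore
\begin{equation}\label{asmall}
|a|^{2n}\leq e^{-n|w|/2}\leq e^{-cT}.
\end{equation}
It follows that $|V|\leq C|\lambda|$, which gives the claims on $J$ and $\Gamma$. Finally, $q\partial_qa=-p\partial_pa=w/(1+w)^2$. So $p\partial_p(a^{2n})$ and $q\partial_q(a^{2n})$ are bounded by $2n|w|e^{-n|w|/4}\leq C$, and
\[
|p\partial_p\log J|+|q\partial_q\log J|\leq C(1+|\lambda|y^2).
\]
Now apply \eqref{MP}.

(b) If $|\beta|>1/20$, then $\re\sqrt{1+i\beta}>1.00031$. Otherwise $w_1^2|\alpha|>1/20$, and then $w_1\re\sqrt{1+i\alpha}>40^{-1/2}$. In both cases \eqref{Lambda} gives $\Lambda\geq e^{3/10^4}$ when $\Delta_0$ is small.

Because $1/\Delta\leq n$, the bounds \eqref{crude} show that $|p|^{\pm1}$, $|q|^{\pm1}$ and $|1-a^{2n}|^{-1}$ are at most $Cn\Lambda^2$. They also give $|w/(1+w)^2|=|\lambda|/(4|S|^2)\leq1$. The remaining bounds follow from the formulas \eqref{Z}, \eqref{MP} and \eqref{Gamma}.
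\end{proof}

\begin{lemma}\label{lem:inversion}
Suppose that, on each of the four planes, $M_\Xi=O_*(\delta)$ on $\Omega_1$ and $|M_\Xi|\leq Ce^{2N}(n\Lambda)^C(1+y^2)$ on $\Omega_2$. Then $E|\Xi|\leq C/T$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:planes}(a),
\[
\iint_{\Omega_1}|M_\Xi J|\Lambda^{-n}\,d\alpha\,d\beta\leq C(1+y^2)\iint\delta(1+|\alpha|)^2e^{-cTh(\alpha)-cn\beta^2}d\alpha\,d\beta\leq\frac{C(1+y^2)}{T\sqrt{Tn}} .
\]
On $\Omega_2$, Lemma~\ref{lem:planes}(b) bounds the integrand by
\[
C(1+y^2)\,n^Ce^{2N}\Lambda^{C-n}(1+|\alpha|+|\beta|)^{-3}.
\]
Its integral is at most $C(1+y^2)n^Ce^{-N}$, which is negligible since $T\leq n$.

Let $f=\pi^{-n/2}S_0^n\,m\,e^{-p_0P-q_0Q-\theta y^2/2}$ be the density of $(P,Q,y)$. Laplace inversion on any of the four planes, together with \eqref{Z}, gives almost everywhere
\[
|\Xi|f\leq\frac{C(1+y^2)e^{-\theta y^2/2}}{T\sqrt{Tn}}\exp\big(\ell_1-\ell_0+(p_1-p_0)P+(q_1-q_0)Q\big).
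\]
Between $(p_0,q_0)$ and $(p_1,q_1)$ we have $p^2|\partial_p^2\ell|+pq|\partial_p\partial_q\ell|\leq CT$ and $q^2|\partial_q^2\ell|\leq Cn$. By Taylor's formula,
\[
\ell_1-\ell_0\leq C-(p_1-p_0)\overline P_0-(q_1-q_0)\overline Q_0 .
\]
For each $(P,Q)$ choose the best of the four planes. The exponential factor is then at most
\[
C\exp\Big(-\frac{p_0|P-\overline P_0|}{\sqrt T}-\frac{q_0|Q-\overline Q_0|}{\sqrt n}\Big).
\]
Its integral in $(P,Q)$ is at most $C\sqrt{Tn}$, because $p_0q_0=\theta^2$. Integration in $y$ ends the proof.
\end{proof}

The next lemma treats two linear statistics. The first is used here, and the second in Section 4:
\[
L_1=\theta-\frac{2\theta^2}{n}(P+Q),\qquad L_2=\frac{2(Q-w_0P)}{\Delta(1-w_0^2)\overline P_0}.
\]
Since $P+Q=\sum_{i\leq n}x_i^2-y^2/2$, the statistic $L_1$ is the linearized error of the AMCE, up to an end term.

\begin{lemma}\label{lem:linear}
On $\Omega_1$,
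\begin{equation}\label{ML}
M_{L_1}=\lambda-\theta+O_*(\delta),\qquad M_{L_2}=\frac2\Delta\artanh w-\theta+O_*(\delta).
\end{equation}
On $\Omega_2$ both symbols are bounded by $C(n\Lambda)^C(1+y^2)$. Moreover,
\[
d_W\Big(\sqrt{\tfrac T{2\theta}}L_1,\mathcal N\Big)\leq C(T^{-1/2}+\Delta^2),\qquad d_W\Big(\sqrt{\tfrac T{2\theta}}L_2,\mathcal N\Big)\leq C(T^{-1/2}+\Delta).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:planes}(a),
\[
M_{L_1}=\theta-\frac{\theta^2}\lambda+O_*(1/T),\qquad M_{L_2}=\frac{2(w-w_0)}{\Delta(1-w_0^2)}\,\frac{\overline P}{\overline P_0}+O_*(1/T).
\]
The first formula in \eqref{ML} follows from $\theta-\theta^2/\lambda=\lambda-\theta-(\lambda-\theta)^2/\lambda$. For the second, expand $\artanh$ at $w_0$, and use $|w-w_0|\leq C\Delta\sqrt\delta$ and $|\overline P/\overline P_0-1|\leq C\sqrt\delta$. The bounds on $\Omega_2$ follow from Lemma~\ref{lem:planes}(b).

Each $L_j$ equals $c_1p_0(P-\overline P_0)+c_2q_0(Q-\overline Q_0)$ with $|c_1|+|c_2|\leq C/T$. By \eqref{energy}, the eigenvalues of its quadratic part, as a form in $(\xi_i)$, are $O(1/T)$. By \eqref{density} and \eqref{Z},
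\[
\log Ee^{-(p-p_0)P-(q-q_0)Q}=\ell-\ell_0+\frac12\log\frac{V}{V-\lambda+\theta}.
\]
On the polydisc $|p/p_0-1|\leq1/10$, $|q/q_0-1|\leq1/10$, the estimate \eqref{asmall} still holds. So the last term is holomorphic and bounded there. By Cauchy's estimates, $EL_j=O(1/T)$, and $\Var L_j$ can be computed from the Hessian of $\ell$ with an error $O(T^{-2})$. At $(p_0,q_0)$,
\[
(\partial_p+\partial_q)^2\ell=\frac{n\coth(\theta\Delta)}{2\theta^2},\qquad(\partial_q-w_0\partial_p)^2\ell=\overline P_0\,\frac{w_0(1+w_0)}{2\theta}.
\]
Consequently
\[
\frac T{2\theta}\Var L_1=\theta\Delta\coth(\theta\Delta)+O(1/T),\qquad\frac T{2\theta}\Var L_2=\frac{e^{2\theta\Delta}-1}{2\theta\Delta}+O(1/T).
\]
The leading terms are $1+O(\Delta^2)$ and $1+O(\Delta)$. Now apply \eqref{stein}.
\end{proof}

\begin{theorem}\label{thm:unbiased}
Let $\sigma=1$ and $n\geq13$. Then $E\theta_n^*=\theta$ for all $\theta,\Delta>0$, and $\theta_n^*$ has finite variance if $n\geq21$. For $\theta\in I$, $T\geq T_0$ and $\Delta\leq\Delta_0$,
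\[
d_W\Big(\sqrt{\tfrac T{2\theta}}\,(\theta_n^*-\theta),\mathcal N\Big)\leq C\Big(\frac1{\sqrt T}+\Delta^2\Big).
\]
\end{theorem}

\begin{proof}
The first two statements follow from Lemma~\ref{lem:check} and \eqref{star}. The symbol of $\theta_n^*-\theta-L_1$ is $\Gamma-\theta-M_{L_1}$. By Lemmas~\ref{lem:planes} and~\ref{lem:linear}, it satisfies the hypotheses of Lemma~\ref{lem:inversion}. So $E|\theta_n^*-\theta-L_1|\leq C/T$. Multiply by $\sqrt{T/(2\theta)}$ and use the Wasserstein bound for $L_1$.
\end{proof}

\begin{remark}
Some restriction on $n$ and on the moments is unavoidable. Fix $\Delta$, let $\sigma=1$, and put $r=\max(1,n/2)$. For large $\theta$ the density \eqref{density} is at most $C\theta^{n/2}e^{-c\theta|x|^2}$, with constants depending on $n$ and $\Delta$. If $E_\theta|g|^r$ is finite for one $\theta$, dominated convergence gives $E_\theta|g|^r=o(\theta^{r})$ as $\theta\to\infty$. An unbiased $g$ has $E_\theta|g|^r\geq\theta^r$. Hence no estimator is unbiased for all $\theta>0$ when $n\leq2$, and for $n\geq3$ every such estimator has an infinite moment of order $n/2$.
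\end{remark}

\section{The smallest bias for estimators of maximum likelihood type}

From now on $\sigma$ is unknown. For an estimator $g$ that is integrable for all parameters, put
\[
b_g(\theta)=\sup_{\sigma>0}|E_{\theta,\sigma}g-\theta| .
\]
If $g$ is scale invariant, $b_g(\theta)$ is its absolute bias in the model with $\sigma=1$.

For the lower bound we keep $\lambda=1$ and let $z=1/w=\coth(\theta\Delta/2)$ become complex. Define
\[
F(z)=\Delta\,\pi^{-n/2}\Big(\frac{1+z}{2\sqrt z}\Big)^n\int_{\R^n}g(x)\exp\Big(-\frac Pz-zQ-\frac{y^2}2\Big)dx .
\]
By \eqref{density},
\begin{equation}\label{Freal}
F(z)-\log\frac{z+1}{z-1}=\Delta\big(E_{\theta,\sqrt\theta}\,g-\theta\big)\qquad\text{at }z=\coth(\theta\Delta/2).
\end{equation}

\begin{lemma}\label{lem:F}
Suppose that, for some $\theta'>0$, $E_{\theta',\sigma}|g|<\infty$ for every $\sigma$. Then $g$ is integrable for all parameters, and $F$ is holomorphic on $\re z>0$. If $\sup_\sigma E_{\theta',\sigma}|g|\leq K$, then
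\begin{equation}\label{Fgrowth}
|F(z)|\leq\Delta K\,(12|z|^2)^n\qquad\text{for }\re z\geq1/2 .
\end{equation}
\end{lemma}

\begin{proof}
Any density \eqref{density} is dominated by a multiple of the one at $(\theta',\sigma)$ when $\sigma$ is large. This gives integrability.

Let $z'=\coth(\theta'\Delta/2)>1$ and $\varepsilon=\min\big(z'\re(1/z),\,\re z/z'\big)$. The product of these two numbers is at most $1$, so $\varepsilon\leq1$. Hence
\[
\re\Big(\frac Pz+zQ+\frac{y^2}2\Big)\geq\varepsilon\Big(\frac P{z'}+z'Q+\frac{y^2}2\Big).
\]
The right side is the exponent in \eqref{density} for $\theta=\theta'$ and $\lambda=\varepsilon$. Since $\varepsilon$ is locally bounded below, $F$ is holomorphic.

For this parameter, $S^2\geq\varepsilon z'/4$. If $\re z\geq1/2$, then $\varepsilon z'/4\geq1/(32|z|^2)$ and $|1+z|^2/(4|z|)\leq9|z|/4$. Thus $|F(z)|\leq\Delta K(72|z|^3)^{n/2}$, and $72|z|^3\leq144|z|^4$.
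\end{proof}

\begin{theorem}\label{thm:lower}
Let $\mathcal E\subset(0,\infty)$ be a compact set of positive Lebesgue measure.

\emph{(a)} For all $n\geq1$ and $\Delta>0$, no estimator is unbiased for all $(\theta,\sigma)\in\mathcal E\times(0,\infty)$.

\emph{(b)} There are $C,\Delta_0>0$, depending only on $\mathcal E$, such that the following holds for all $n\geq1$ and $\Delta\leq\Delta_0$. If $\sup_{\sigma>0}E_{\theta',\sigma}|g|\leq K$ for some $\theta'>0$, then
\[
\sup_{\theta\in\mathcal E}b_g(\theta)\geq\exp\Big(-C\,\frac{n+\log(K+2)}\Delta\Big).
\]
\end{theorem}

\begin{proof}
Put $z(\theta)=\coth(\theta\Delta/2)$, and
\[
U(z)=F(z)-\log\frac{z+1}{z-1},\qquad G(z)=(z^2-1)F'(z)+2 .
\]
The function $U$ is holomorphic on $\re z>1$, where $G=(z^2-1)U'$. The function $G$ is holomorphic on $\re z>0$, and $G(1)=2$.

(a) If $g$ were unbiased, $U$ would vanish on $z(\mathcal E)$ by \eqref{Freal}. Then $U$, and hence $G$, would vanish identically. This contradicts $G(1)=2$.

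(b) In this proof the constants depend only on $\mathcal E$. We may assume $\sup_{\mathcal E}b_g<1$. Fix $b$ with $\sup_{\mathcal E}b_g<b<1$, and put
\[
\Psi(z)=\frac{U(z)}{(K+2)(12z^2)^n}.
\]
By \eqref{Fgrowth}, $|\Psi|\leq1$ on $\re z\geq2$. For small $\Delta_0$ we have $z(\mathcal E)\subset[6,\infty)$, and $|\Psi|\leq b$ on $z(\mathcal E)$ by \eqref{Freal}.

Consider the Green potential of the half-plane $\re z>2$,
\[
\mathcal G(z)=\frac1{|\mathcal E|}\int_{\mathcal E}\log\Big|\frac{z+z(\theta)-4}{z-z(\theta)}\Big|\,d\theta .
\]
It is nonnegative, harmonic off $z(\mathcal E)$, and zero on $\re z=2$.

On the convex hull of $\mathcal E$, both $z(\theta)$ and $|dz/d\theta|$ are of exact order $1/\Delta$. Let $\theta_z$ minimize $|\re z-z(\theta)|$ over this hull. The integrand is at most
\[
\log\Big(1+\frac{2z(\theta)}{|z-z(\theta)|}\Big)\leq\log\Big(1+\frac C{|\theta-\theta_z|}\Big).
\]
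So $\mathcal G\leq C_1$ on the half-plane, with $C_1$ independent of $\Delta$. The integrand also equals
\[
\frac12\log\Big(1+\frac{4(\re z-2)(z(\theta)-2)}{|z-z(\theta)|^2}\Big).
\]
Hence $\mathcal G\geq c\Delta$ on the disc $|z-4|\leq1$.

The function $\log|\Psi|+C_1^{-1}\log(1/b)\,\mathcal G$ is subharmonic and bounded above on $\{\re z>2\}\setminus z(\mathcal E)$. Its upper limit at every finite boundary point is at most $0$. By the extended maximum principle \cite[Theorem 3.6.9]{Ran}, which allows the exceptional boundary point $\infty$, it is nonpositive. Thus
\[
|U(z)|\leq(K+2)\,300^n\,b^{c\Delta}\qquad\text{for }|z-4|\leq1 .
\]
Cauchy's estimate, applied to this bound and to \eqref{Fgrowth}, gives
\[
\max_{|z-4|\leq1/2}|G|\leq C(K+2)300^nb^{c\Delta},\qquad\max_{|z-4|\leq13/4}|G|\leq C(K+2)675^n .
\]
The point $z=1$ lies on the circle $|z-4|=3$. Hadamard's three circles theorem yields
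\[
2=G(1)\leq C(K+2)\,675^n\,b^{c\Delta}
\]
with a smaller $c$. Take logarithms and let $b$ decrease to $\sup_{\mathcal E}b_g$.
\end{proof}

\begin{corollary}\label{cor:ae}
Let $\Delta_n\to0$. Let $g_n$ be estimators such that, for some $\theta'>0$, $\sup_\sigma E_{\theta',\sigma}|g_n|\leq e^n$ for all large $n$. Then, for Lebesgue almost every $\theta>0$,
\[
\limsup_{n\to\infty}\frac{\Delta_n}{n}\log b_{g_n}(\theta)>-\infty .
\]
\end{corollary}

\begin{proof}
The functions $b_{g_n}$ are lower semicontinuous, hence measurable. Suppose the sequence tended to $-\infty$ on a set of positive measure. By Egorov's theorem it would do so uniformly on a compact set of positive measure. This contradicts Theorem~\ref{thm:lower}(b).
\end{proof}

We now construct an estimator that attains this order. Let $n\geq15$. For fixed real parts of $p$ and $q$, \eqref{crude} gives $|\Gamma Z|\leq C(1+y^2)|S|^{10-n}$, which is integrable in the imaginary parts. We may therefore take $A$ continuous. Under the scaling $(P,Q,y)\mapsto(r^2P,r^2Q,ry)$, the functions $m$ and $A$ are homogeneous of degrees $n-5$ and $n-7$.

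The mean of $\theta_n^*$ is $\lambda$, whereas our target is
\begin{equation}\label{H0}
\theta=\frac2\Delta\artanh w=\frac\lambda\Delta H_\infty(p,q),\qquad H_\infty(p,q):=2\int_0^1\frac{dt}{q-t^2p}.
\end{equation}
We would like to multiply the symbol $\Gamma$ by $H_\infty$, that is, to convolve $A$ with a kernel. The convolution must not move mass to values of $(P,Q,y)$ that the data cannot produce. The next lemma identifies directions in which mass may be moved. Put
\[
\kappa=\tan^2\frac{3\pi}{2n}\leq\frac{36}{n^2},
\]
and let $\mathcal K$ be the range of $x\mapsto(P,Q,y)$.

\begin{lemma}\label{lem:cone}
The functions $m$ and $A$ vanish outside $\mathcal K$, and $m>0$ almost everywhere on $\mathcal K$. If $(P,Q,y)\in\mathcal K$ and $r,s\geq0$, then $(P+r(1+s),\,Q+r(\kappa+s),\,y)\in\mathcal K$.
\end{lemma}

\begin{proof}
The map is proper, so $\mathcal K$ is closed. The continuous densities $m$ and $A$ therefore vanish outside it. By Sard's theorem, almost every point of $\mathcal K$ is a regular value. Near such a point the image of Lebesgue measure dominates a positive multiple of Lebesgue measure, so $m>0$ there.

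On the hyperplane $v_n=0$, the vectors $(\sin(ij\pi/n))_{i}$, $1\leq j\leq n-1$, diagonalize both forms $P$ and $Q$. On the $j$th vector, $Q/P=\tan^2(j\pi/2n)$.

Given $x$, let $\mathcal V$ be the subspace of this hyperplane that is orthogonal to $x$ for the bilinear forms of both $P$ and $Q$. Its codimension in the hyperplane is at most two. So it contains a nonzero vector in the span of the first three eigenvectors, and one in the span of the last three. Since $\mathcal V\setminus\{0\}$ is connected, $Q/P$ takes on it every value in $[\kappa,1/\kappa]$. After rescaling, we find $v\in\mathcal V$ with $P(v)=r(1+s)$ and $Q(v)=r(\kappa+s)$. Then $x+v$ has the required image.
\end{proof}

Next we approximate $H_\infty$ by the Laplace transform of a kernel carried by these directions. For $\re p>0$, $\re q>0$ and $0\leq t\leq1$, put
\[
\nu=\frac{p+\kappa q}{p+q}\in\mathbb C\setminus(-\infty,0],\qquad\nu_t=\frac{1+\kappa t^2}{1+t^2}\in[\tfrac12,1],\qquad B(\nu)=\exp\big(-N\nu^{-1/2}\big).
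\]
Note that $|B|\leq1$ on the slit plane and that $B(\nu_t)\geq e^{-\sqrt2N}$. Define
\[
\rho(s)=\frac{2(1-\kappa)}\pi\sin\Big(\frac N{\sqrt s}\Big)\int_0^1\frac{dt}{B(\nu_t)(1+t^2)(\nu_t+s)},\qquad s>0,
\]
and
\[
H(p,q)=\int_0^\infty\frac{\rho(s)\,ds}{(1+s)p+(\kappa+s)q}.
\]
The last integral converges absolutely, because $(1+s)\rho(s)$ is bounded.

\begin{lemma}\label{lem:H}
For $\re p>0$ and $\re q>0$,
\begin{equation}\label{H}
H(p,q)=2\int_0^1\frac{1-B(\nu)/B(\nu_t)}{q-t^2p}\,dt,\qquad|H(p,q)|\leq\frac{16\,e^{\sqrt2N}}{|p+q|}.
\end{equation}
In the setting of Lemma~\ref{lem:planes}, we have $|H_\infty|\leq C\Delta$ and $|H-H_\infty|\leq C\Delta e^{-N/7}$ on $\Omega_1$.
\end{lemma}

\begin{proof}
For $\nu>0$, the classical integral
\[
\int_0^\infty\frac{\sin(Nu)}{u(1+\nu u^2)}\,du=\frac\pi2\big(1-B(\nu)\big)
\]
and the substitution $s=u^{-2}$ give
\[
1-B(\nu)=\frac1\pi\int_0^\infty\frac{\sin(N/\sqrt s)}{\nu+s}\,ds .
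\]
This identity extends to the slit plane. Subtracting its values at $\nu$ and $\nu_t$, we obtain
\[
f_t(\nu):=\frac{1-B(\nu)/B(\nu_t)}{\nu_t-\nu}=\frac1{\pi B(\nu_t)}\int_0^\infty\frac{\sin(N/\sqrt s)}{(\nu+s)(\nu_t+s)}\,ds .
\]
Since $(1+s)p+(\kappa+s)q=(p+q)(\nu+s)$,
\[
H=\frac{2(1-\kappa)}{p+q}\int_0^1\frac{f_t(\nu)}{1+t^2}\,dt .
\]
The formula in \eqref{H} now follows from
\[
\nu_t-\nu=\frac{(1-\kappa)(q-t^2p)}{(1+t^2)(p+q)}.
\]
If $|\nu-\nu_t|\geq1/4$, then $|f_t(\nu)|\leq8e^{\sqrt2N}$. By the maximum principle the same bound holds when $|\nu-\nu_t|<1/4$. This gives the bound in \eqref{H}.

On $\Omega_1$ we have $|q-t^2p|\geq9q_1/10$, so $|H_\infty|\leq C\Delta$. Also $|p+\kappa q|\leq q_1/10$, $|p+q|\geq q_1$ and $|\arg(p+q)|\leq1/10$. Therefore $|\nu|\leq1/10$ and $|\arg\nu|\leq2\pi/3$. It follows that
\[
\re\nu^{-1/2}\geq\frac{\sqrt{10}}2>\sqrt2+\frac17,
\]
so $|B(\nu)/B(\nu_t)|\leq e^{-N/7}$. Compare \eqref{H} with \eqref{H0}.
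\end{proof}

Define
\[
A^\sharp(P,Q,y)=\int_0^\infty\!\!\int_0^\infty\rho(s)\,A\big(P-r(1+s),\,Q-r(\kappa+s),\,y\big)\,dr\,ds .
\]
The integral converges absolutely, because $A$ is continuous and only $r\leq P/(1+s)$ contributes. Our estimator is
\[
\theta_n^\sharp=\frac{A^\sharp(P,Q,y)}{\Delta\,m(P,Q,y)},
\]
with the value $0$ where $m=0$.

\begin{theorem}\label{thm:upper}
Let $n\geq15$. The estimator $\theta_n^\sharp$ is scale invariant and integrable for all parameters. If $\theta T\geq12$ and $\theta\Delta\leq1/2$, then for every $\sigma>0$
\begin{equation}\label{bias}
0<\theta-E_{\theta,\sigma}\theta_n^\sharp\leq\theta\exp\Big(-\frac{n}{15000\,\theta\Delta}\Big).
\end{equation}
For $\theta\in I$, $\sigma>0$, $T\geq T_0$ and $\Delta\leq\Delta_0$,
\begin{equation}\label{Wsharp}
d_W\Big(\sqrt{\tfrac T{2\theta}}\,(\theta_n^\sharp-\theta),\mathcal N\Big)\leq C\Big(\frac1{\sqrt T}+\Delta\Big).
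\end{equation}
\end{theorem}

\begin{proof}
The integration in $r$ raises the degree of homogeneity by two. So $A^\sharp$ has the same degree as $m$, and $\theta_n^\sharp$ is scale invariant.

By Lemma~\ref{lem:cone}, $A^\sharp$ vanishes outside $\mathcal K$, and hence $\Delta\theta_n^\sharp m=A^\sharp$ almost everywhere. Tonelli's theorem gives
\[
E|\theta_n^\sharp|\leq\frac{E|\theta_n^*|}\Delta\int_0^\infty\frac{|\rho(s)|\,ds}{(1+s)p+(\kappa+s)q}<\infty .
\]
By Fubini's theorem, the symbol of $\theta_n^\sharp$ is $H\Gamma/\Delta$. In particular $E\theta_n^\sharp=\lambda H/\Delta$. From \eqref{H0} and \eqref{H},
\[
\theta-E\theta_n^\sharp=\frac{2\lambda}\Delta\int_0^1\frac{B(\nu)/B(\nu_t)}{q-t^2p}\,dt\in\big(0,\ \theta e^{\sqrt2N}B(\nu)\big].
\]
If $\theta T\geq12$, then
\[
\nu\leq w^2+\kappa\leq\frac{(\theta\Delta)^2}4+\frac{36}{n^2}\leq\frac{(\theta\Delta)^2}2 .
\]
If also $\theta\Delta\leq1/2$, then
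\[
N\nu^{-1/2}-\sqrt2N\geq\sqrt2N\Big(\frac1{\theta\Delta}-1\Big)\geq\frac{N}{\sqrt2\,\theta\Delta}.
\]
This proves \eqref{bias}.

For \eqref{Wsharp} we may take $\sigma=1$. On $\Omega_1$, Lemmas~\ref{lem:planes} and~\ref{lem:H} give
\[
\frac{H\Gamma}\Delta=\frac{\lambda H_\infty}\Delta+O_*(1/T)=\frac2\Delta\artanh w+O_*(1/T).
\]
On $\Omega_2$, \eqref{H} gives $|H|/\Delta\leq Ce^{2N}$. Together with Lemmas~\ref{lem:planes} and~\ref{lem:linear}, this shows that $\theta_n^\sharp-\theta-L_2$ satisfies the hypotheses of Lemma~\ref{lem:inversion}. Hence $E|\theta_n^\sharp-\theta-L_2|\leq C/T$, and the Wasserstein bound for $L_2$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $\sigma=1$. Let $\mathcal S$ be the class of scale invariant estimators that satisfy the bound \eqref{old2} for all $\theta\in I$, with a fixed constant $C_*$ at least as large as the one in \eqref{Wsharp}. There are $c,C,T_0,\Delta_0>0$, depending only on $I$ and $C_*$, such that for $T\geq T_0$ and $\Delta\leq\Delta_0$
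\[
e^{-Cn/\Delta}\leq\inf_{g\in\mathcal S}\ \sup_{\theta\in I}|E_\theta g-\theta|\leq e^{-cn/\Delta}.
\]
\end{corollary}

\begin{proof}
Since $\Delta\leq\Delta\sqrt T=\sqrt{n\Delta^3}$, the estimator $\theta_n^\sharp$ belongs to $\mathcal S$. The upper bound then follows from \eqref{bias}.

Conversely, let $g\in\mathcal S$ and $\theta\in I$. Testing \eqref{old2} with the absolute value function gives
\[
E_\theta|g|\leq\theta+\sqrt{2\theta/T}\,\big(1+C_*T^{-1/2}+C_*\Delta\sqrt T\big)\leq C .
\]
By scale invariance this bound holds for every $\sigma$. Theorem~\ref{thm:lower}(b) with $\mathcal E=I$ gives the lower bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aiz} L. Aizenberg, \emph{Carleman's Formulas in Complex Analysis}, Kluwer, 1993.

\bibitem{And} D. W. K. Andrews, Exactly median-unbiased estimation of first order autoregressive/unit root models, \emph{Econometrica} 61 (1993), 139--165.

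\bibitem{BK} V. Z. Borisov and V. V. Konev, On sequential estimation of parameters in discrete-time processes, \emph{Automat. Remote Control} 38 (1977).

\bibitem{DS} H. Doss and J. Sethuraman, The price of bias reduction when there is no unbiased estimate, \emph{Ann. Statist.} 17 (1989), 440--442.

\bibitem{DEKN} S. Douissi, K. Es-Sebaiy, G. Kerchev and I. Nourdin, Berry--Esseen bounds of second moment estimators for Gaussian processes observed at high frequency, \emph{Electron. J. Stat.} 16 (2022), 636--670.

\bibitem{EA} K. Es-Sebaiy and F. Alazemi, New Kolmogorov bounds in the CLT for random ratios and applications, arXiv:2312.01418.

\bibitem{EAA} K. Es-Sebaiy, F. Alazemi and M. Al-Foraih, Wasserstein bounds in CLT of approximative MCE and MLE of the drift parameter for Ornstein--Uhlenbeck processes observed at high frequency, arXiv:2211.11566.

\bibitem{EC} K. Es-Sebaiy and Y. Chen, New Berry--Esseen bounds for parameter estimation of Gaussian processes observed at high frequency, arXiv:2603.05163.

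\bibitem{Hur} L. Hurwicz, Least-squares bias in time series, in \emph{Statistical Inference in Dynamic Economic Models} (T. C. Koopmans, ed.), Wiley, 1950.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes II}, 2nd ed., Springer, 2001.

\bibitem{NP} I. Nourdin and G. Peccati, Stein's method on Wiener chaos, \emph{Probab. Theory Related Fields} 145 (2009), 75--118.

\bibitem{Oga} M. Ogawara, A note on the test of serial correlation coefficients, \emph{Ann. Math. Statist.} 22 (1951), 115--118.

\bibitem{PY} P. C. B. Phillips and J. Yu, Jackknifing bond option prices, \emph{Rev. Financ. Stud.} 18 (2005), 707--742.

\bibitem{Ran} T. Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.

\bibitem{TC} C. Y. Tang and S. X. Chen, Parameter estimation and bias correction for diffusion processes, \emph{J. Econometrics} 149 (2009), 65--81.

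\bibitem{WMI} Y. Washio, H. Morimoto and N. Ikeda, Unbiased estimation based on sufficient statistics, \emph{Bull. Math. Statist.} 6 (1956), 69--93.

\bibitem{Yu} J. Yu, Bias in the estimation of the mean reversion parameter in continuous time models, \emph{J. Econometrics} 169 (2012), 114--122.

\end{thebibliography}
\end{document}
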